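# Error Propagation under Controlled Volatility: From Exponential to Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how regression errors travel backward through the Bellman recursion when the control acts on the volatility. In the analysis of Della Vecchia and Filipović, a mean-square error made $n$ steps ahead is multiplied by $c_P^n$. Under volatility control, $c_P$ stays bounded away from one however fine the time grid is. We show that for Gaussian increments the true factor is polynomial in $n$, with an explicit dimension-free exponent. Suppose the data are simulated at the highest volatility, and the control moves the normalized volatility matrix by at most $w$ in Frobenius norm. The worst-case factor then has exact order $n^{w^2}$, and no other sampling distribution improves it. We give nearly matching exponents when the control can also raise the volatility. Finally, we locate the threshold below which errors made at all dates accumulate as they do without control.

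## 1. Introduction and Related Work

Many numerical methods for stochastic optimal control run backward in time and fit each value function by least squares on simulated states. The fit is accurate under the law of the simulation. The Bellman operator, however, maximizes over controls, and so favors those that steer the state toward places where the fit is too high.

Della Vecchia and Filipović (2025) measure this effect by a one-step constant $c_P$, defined through the maximal inequality
$$
\Big\|\sup_u|P_t^ug|\Big\|_{L^2_{\mu_t}}^2\le c_P\|g\|^2_{L^2_{\mu_{t+1}}}.\tag{1}
$$
Here $P_t^u$ is the controlled transition operator and $\mu_t$ is the sampling law. An error made at date $n$ enters their bound with weight $c_P^n$. For American options this is harmless, since the holder does not influence prices and $c_P\le1$. Control of the drift is also harmless: with $T$ dates before a fixed maturity, $c_P=1+O(1/T)$.

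Now keep their Black–Scholes dynamics and let the control act on the volatility, as in the uncertain volatility model (Avellaneda et al., 1995). Then $c_P$ does not approach one as $T$ grows, because diffusions with different volatilities have singular path laws. We ask whether the exponential factor $c_P^n$ really occurs and, if not, what replaces it.

General analyses of approximate dynamic programming leave this open. They take as given either multi-step concentrability coefficients (Munos, 2007; Farahmand et al., 2010) or bounds on one-step densities (Huré et al., 2021). Recent estimates for fine time grids use uniform or weighted uniform norms (Bokanowski et al., 2026; Javeed and Milz, 2026), which a least-squares guarantee does not control. Some growth in $n$ is to be expected. Diffusions with measurable coefficients can have singular marginals (Fabes and Kenig, 1981), and controlled martingales hit small balls at anomalous polynomial rates (Armstrong and Zeitouni, 2016).

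The closest estimate we know is Lemma 2 of Eldan et al. (2018). In our model, with an uncontrolled last step, it bounds the relative entropy of the state by $O(w^2\log n)$. An entropy bound is too weak to transfer a mean-square error, which requires a $\chi^2$ bound. We keep their idea of absorbing a volatility perturbation into a later drift. We implement it through a Harnack inequality of the type studied by Wang (2011), iterated in the manner of shifted composition (Altschuler and Chewi, 2023). Huang et al. (2023) give related comparisons for diffusions with regular coefficients.

**Contributions.** First, we replace $c_P^n$ by $Cn^\gamma$ with an explicit $\gamma$ (Theorem 1). Neither constant depends on the dimension, and the coefficients need only be measurable. Second, we prove a lower bound valid for every sampling law (Theorem 2). It matches the upper bound up to a constant factor when the control can only lower the volatility.

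Third, we treat errors made at all dates (Theorem 3). They are not amplified under a Cordes condition, by an adaptation of a classical estimate (Cordes, 1956; see Dokuchaev, 2008). Just beyond that condition they can be amplified by a power of $T$, even if each variance moves by an arbitrarily small amount.

**Organization.** Section 2 describes the model and Section 3 the approximation scheme. Section 4 states the results and applies them to uncertain volatility. The proofs are in Appendices A and B.

## 2. Setting and Stochastic Control Model

Let $Z_1,\dots,Z_T$ be independent standard Gaussian vectors in $\mathbb R^d$. The state follows
$$
X_0=0,\qquad X_{t+1}=X_t+b_t(X_t,u_t)+\sigma_t(X_t,u_t)Z_{t+1}.
$$
The control set is countable, so suprema over it are measurable. The coefficients are Borel, and $\sigma_t$ is symmetric. One control $\bar u$, the behavior control, has $b_t=0$ and $\sigma_t=I$. It generates the sampling laws $\mu_t=\mathcal N(0,tI)$.

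**Assumption 1 (Controlled volatility).** There are constants $\underline\sigma\in(0,1]$, $a\in[1,2)$ and $w,m\ge0$ such that, at all dates, states and controls,
$$
\underline\sigma I\preceq\sigma_t\preceq\sqrt a\,I,\qquad \|\sigma_t-I\|_F\le w,\qquad |b_t|\le m/\sqrt T .
$$

With $Z$ standard Gaussian, write
$$
P_t^uf(x)=\mathbb Ef\big(x+b_t(x,u)+\sigma_t(x,u)Z\big),\qquad Q_sf(x)=\mathbb Ef(x+\sqrt s\,Z).
$$
The rewards satisfy $\sup_u|F_t(\cdot,u)|\in L^2_{\mu_t}$ and $\Phi\in L^2_{\mu_T}$. The value functions solve
$$
V_T=\Phi,\qquad V_t=\mathcal T_tV_{t+1},\qquad \mathcal T_tf=\sup_u\{F_t(\cdot,u)+P_t^uf\}.
$$

The density of $\mathcal N(b,\sigma^2)$ with respect to $\mathcal N(0,I)$ has squared $L^2$ norm
$$
\chi(b,\sigma)=\det\big(\sigma^2(2I-\sigma^2)\big)^{-1/2}\exp\big(b^\top(2I-\sigma^2)^{-1}b\big)\tag{2}
$$
if $0\prec\sigma^2\prec2I$. The norm is infinite if $\sigma^2$ has an eigenvalue of at least $2$. Let $c_P$ be the supremum of (2) over the coefficients of the model. It is bounded in terms of the four constants in Assumption 1. Cauchy–Schwarz gives
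$$
|P_t^uf|^2\le c_P\,Q_1(f^2),\tag{3}
$$
and hence (1).

**Remark 1.** Suppose the coefficients depend only on the control. Since $\mu_0$ is a point mass, this $c_P$ is the best constant in (1). The eigenvalues $y_i$ of $\sigma^2-I$ then satisfy $\prod_i(1-y_i^2)\ge c_P^{-2}$. Thus (1) itself implies our conditions on $\sigma$, with $w^2\le2\log c_P$ and $2-a\ge c_P^{-2}/2$.

**Example 1 (Uncertain volatility).** Consider $d$ assets with independent drivers, zero interest rate and unit maturity:
$$
\log S^i_{t+1}=\log S^i_t-\frac{u_i^2}{2T}+\frac{u_i}{\sqrt T}Z^i_{t+1}.
$$
Each volatility $u_i$ ranges over a countable dense subset of $[(1-\vartheta)\bar u,\bar u]$, and the data are simulated at $\bar u$. Centering and rescaling the log-prices gives
$$
\sigma=\operatorname{diag}(u_i/\bar u),\qquad b^i=\frac{\bar u^2-u_i^2}{2\bar u\sqrt T}.
$$
Assumption 1 holds with $a=1$, $w^2=d\vartheta^2$ and $m=\bar uw$. For 25 assets with volatilities between 18% and 20%, (2) gives $c_P>1.58$. With $T=250$, the weight $c_P^T$ exceeds $10^{49}$.

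## 3. Sample-Based Approximation and Residuals

Let $W_t\in L^2_{\mu_t}$ be any approximations of the value functions. Define the residuals $r_T=W_T-\Phi$ and $r_t=W_t-\mathcal T_tW_{t+1}$, and set
$$
\varepsilon_t=\|r_t\|_{L^2_{\mu_t}},\qquad \mathcal E_t=\|W_t-V_t\|^2_{L^2_{\mu_t}}.
$$

The KRR-DP algorithm of Della Vecchia and Filipović obtains $W_t$ by clipped kernel ridge regression on a Monte Carlo version $\widetilde{\mathcal T}_tW_{t+1}$ of $\mathcal T_tW_{t+1}$. Their Term I is $\|W_t-\widetilde{\mathcal T}_tW_{t+1}\|^2_{L^2_{\mu_t}}$, and their Term II is $\|\widetilde{\mathcal T}_tW_{t+1}-\mathcal T_tW_{t+1}\|^2_{L^2_{\mu_t}}$. So $\varepsilon_t^2$ is at most twice the sum of these terms. Our subject is the remaining term, propagation. The bounds below are deterministic and apply to every realization of the algorithm.

For $g\ge0$, put $\mathcal M_tg=\sup_uP_t^ug$. Subtracting the two recursions gives
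$$
|W_t-V_t|\le|r_t|+\mathcal M_t|W_{t+1}-V_{t+1}|.\tag{4}
$$
Our upper bounds use the Bellman equation only through (4). They therefore remain valid with discounting or early exercise.

Conversely, take zero rewards and any bounded $r_t\ge0$, and define $W$ from these residuals. Then $V=0$ and, under every control law,
$$
\mathcal E_0^{1/2}=W_0(0)\ge\sum_{t=0}^T\mathbb E\,r_t(X_t).\tag{5}
$$
This is the source of our lower bounds.

## 4. Error Analysis and Backward Propagation

### 4.1 The weight of a single error

Combining (1) and (4) gives $\mathcal E_0^{1/2}\le\sum_nc_P^{n/2}\varepsilon_n$. This charges the full cost of a change of volatility at every step. But a change made $j$ steps before the error displaces the state by only about $w$. The sampling process can make up that displacement over the remaining $j$ steps, at a logarithmic cost of order $w^2/j$. These costs sum to a multiple of $\log n$.

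**Theorem 1 (Polynomial error backpropagation).** Under Assumption 1, let
$$
\gamma=\frac{w^2}{2-a}.
$$
There is a constant $C$, depending only on $\underline\sigma,a,w,m$, such that for all $d$, $T$ and $t\le T$,
$$
\mathcal E_t^{1/2}\le\varepsilon_t+C\sum_{n=1}^{T-t}n^{\gamma/2}\varepsilon_{t+n}.
$$

In the setting of Remark 1, the one-step hypothesis (1) thus improves itself: $c_P^n$ can be replaced by $Cn^\gamma$ with $\gamma\le4c_P^2\log c_P$.

**Theorem 2 (Optimality for every sampling law).** Fix $\underline\sigma\in(0,1)$, $a\in[1,2)$ and $w>\sqrt a-1$, and let
$$
\gamma_-=\frac{w^2-(\sqrt a-1)^2}{2-a}.
$$
There is $c=c(a,w)>0$ such that, for all $1\le n\le T$, some driftless model with finitely many controls satisfies Assumption 1 and has the following property. For every probability measure $\nu$ on its state space, there are bounded approximations with $r_t\equiv0$ for $t\ne n$ and
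$$
\mathcal E_0>c\,n^{\gamma_-}\|r_n\|^2_{L^2_\nu}.
$$

For $a=1$ the exponents coincide, so **the worst-case weight of an error made $n$ steps ahead has exact order $n^{w^2}$**. For $a>1$ the numerators differ by $(\sqrt a-1)^2<0.18$. The dimension in Theorem 2 grows with $n$, so the theorem establishes optimality among dimension-free bounds.

### 4.2 Errors at all dates

If $\varepsilon_t=\varepsilon$ at every date, then $\mathcal E_0$ can be of order $T^2\varepsilon^2$ even without control. Theorem 1 gives $CT^{2+\gamma}\varepsilon^2$. The control in Theorem 2 aims at one date, and it may be unable to exploit many dates at once. The relevant quantity is
$$
k=\sup_{t,x,u}\|\sigma_t(x,u)^2-I\|_F .
$$

**Theorem 3 (Accumulation threshold).**

(i) If Assumption 1 holds and $k<1$, then $\mathcal E_0\le C\,T\sum_t\varepsilon_t^2$, where $C$ depends only on $k$ and $m$.

(ii) Let $k>1$ and $\delta\in(0,1)$. There are a dimension $d$, an exponent $\eta>0$ and a finite set of constant diagonal volatility matrices satisfying
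$$
\|\sigma^2-I\|_F\le k,\qquad\|\sigma^2-I\|_{\rm op}\le\delta,
$$
with the following property. In the corresponding driftless model, for every large $T$, some approximations satisfy $\mathcal E_0>T^{2+\eta}\max_t\varepsilon_t^2$.

Part (ii) rests on the fact that a simple random walk reaches a boundary $k\sqrt j$ from above in finite mean time when $k>1$. This type of threshold goes back to Blackwell and Freedman (1964). We turn the walk into a Hessian by the method of laminates (Conti et al., 2005), which Chen et al. (2026) use to show sharpness of elliptic maximum estimates.

**Corollary 1 (KRR-DP).** Let Assumption 1 hold and $W_T=\Phi$. Suppose Terms I and II are at most $KN^{-\beta/(\beta+1)}$ at every date, which is the form of the bounds of Della Vecchia and Filipović for $N$ design points. Then
$$
\mathcal E_0\le CK\,T^{2+\gamma}N^{-\beta/(\beta+1)}.
$$
If $k<1$, the factor $T^\gamma$ can be dropped.

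This follows by inserting $\varepsilon_t^2\le4KN^{-\beta/(\beta+1)}$ into Theorems 1 and 3(i).

**Example 2 (Uncertain volatility, cont.).** For the 25 assets of Example 1, $w^2=1/4$. The weight $c_P^n>1.58^n$ becomes $Cn^{1/4}$. Moreover $k=0.95$, so errors of equal size accumulate at the same order as without control.

## 5. Conclusions and Future Work

Under volatility control with Gaussian increments, least-squares errors grow polynomially in the number of steps. When the data are simulated at the highest volatility, the worst-case exponent is exactly $w^2$.

The exact exponent for $a>1$, the exponent in a fixed dimension and the case $k=1$ are not settled here. Our lower bounds concern arbitrary residuals of a given size. They limit every analysis that uses only the $L^2$ norms of the residuals, while a particular regression method may do better.

## A. Auxiliary Lemmas

We compare the controlled process started at $x$ with the sampling process started at $y$. Let $\kappa_0$ be the supremum of $\chi(0,\sigma)$ over all dimensions and all matrices allowed by Assumption 1. It is finite by (2). Set
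$$
\kappa(\ell)=\kappa_0\quad(0\le\ell<4),\qquad\kappa(\ell)=\exp\frac{w^2}{\ell-2}\quad(\ell\ge4).
$$

**Lemma 1.** Let $\ell\ge0$, and let $f,h\ge0$ be measurable functions with
$$
f(x')^2\le e^{|x'-y'|^2/\ell}\,h(y')\qquad\text{for all }x',y'.
$$
For $\ell=0$ this means $f^2\le h$. Then, for every $\sigma$ allowed by Assumption 1 and all $x,y$,
$$
\big(\mathbb Ef(x+\sigma Z)\big)^2\le\kappa(\ell)\exp\Big(\frac{|x-y|^2}{\ell+2-a}\Big)Q_1h(y).
$$

*Proof.* Put $\theta=((\ell+2)I-\sigma^2)^{-1}(x-y)$. Take $\tau=\sigma$ if $\ell<4$, and $\tau=I$ otherwise. For $\zeta\in\mathbb R^d$ set
$$
z=\sigma\theta+\zeta,\qquad z'=2\theta+\tau\zeta.
$$
The difference $D=(x+\sigma z)-(y+z')$ equals $\ell\theta+(\sigma-\tau)\zeta$. In the following expansion the terms linear in $\zeta$ cancel:
$$
\frac{|D|^2}{\ell}-|z|^2+\frac{|z'|^2}2=\theta\cdot(x-y)-\frac12\zeta^\top A\zeta,\qquad A=2I-\tau^2-\frac2\ell(\sigma-\tau)^2.
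$$
If $\ell=0$, then $D=0$ and the two terms divided by $\ell$ are omitted.

Let $\varphi$ be the standard Gaussian density. The hypothesis and Cauchy–Schwarz give
$$
\begin{aligned}
\Big(\int f(x+\sigma z)\varphi(z)\,d\zeta\Big)^2
&\le\int h(y+z')\varphi(z')\,d\zeta\int e^{|D|^2/\ell}\frac{\varphi(z)^2}{\varphi(z')}\,d\zeta\\
&=\frac{Q_1h(y)}{\det\tau}\cdot\frac{e^{\theta\cdot(x-y)}}{\sqrt{\det A}}.
\end{aligned}
$$
We have $\theta\cdot(x-y)\le|x-y|^2/(\ell+2-a)$. For $\tau=\sigma$, the determinant factor is $\chi(0,\sigma)\le\kappa_0$. For $\tau=I$, let $s_i\in(-1,1)$ be the eigenvalues of $\sigma-I$. The logarithm of the determinant factor is
$$
-\frac12\sum_i\log\Big(1-\frac{2s_i^2}\ell\Big)\le\frac{\sum_is_i^2}{\ell-2}\le\frac{w^2}{\ell-2}.\qquad\square
$$

**Lemma 2.** Under Assumption 1, for $n\ge1$, $t+n\le T$ and measurable $g\ge0$,
$$
(\mathcal M_t\cdots\mathcal M_{t+n-1}g)^2\le Cn^\gamma\,Q_n(g^2)
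$$
pointwise, with $C=C(\underline\sigma,a,w,m)$.

*Proof.* Put $\alpha=2-a$ and $\ell_0=0$. For $1\le j\le n$ define
$$
\eta_j=\frac\alpha2\sqrt{j/n},\qquad\ell_j=\ell_{j-1}+\alpha-\eta_j.
$$
Then $\ell_j\ge\alpha j(1-\frac12\sqrt{j/n})\ge\alpha j/2$.

Let $g_0=g$ and $g_j=\mathcal M_{t+n-j}g_{j-1}$. We claim that, for all $x,y$,
$$
g_j(x)^2\le K_j\,e^{|x-y|^2/\ell_j}\,Q_j(g^2)(y),\qquad K_j=\prod_{i=1}^j\kappa(\ell_{i-1})\,e^{m^2/(T\eta_i)}.\tag{6}
$$
This holds for $j=0$, with the convention of Lemma 1. For the inductive step, fix $x$ and a control, with coefficients $b,\sigma$ at $x$. Apply Lemma 1 at $(x+b,y)$ and use
$$
\frac{|x+b-y|^2}{\ell_j+\eta_j}\le\frac{|x-y|^2}{\ell_j}+\frac{|b|^2}{\eta_j}.
$$
Since $|b|^2\le m^2/T$, taking the supremum over controls gives (6).

It remains to bound $K_n$. We have $\sum_j1/\eta_j\le4n/\alpha$, so the drift factors contribute at most $e^{4m^2/\alpha}$. The factors $\kappa(\ell_j)$ with $j<8/\alpha$ contribute a constant. For $j\ge8/\alpha$ we have $\ell_j\ge4$, and
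$$
\frac1{\ell_j-2}\le\frac1{\ell_j}+\frac4{\ell_j^2}\le\frac1{\alpha j}+\frac1{\alpha\sqrt{jn}}+\frac{16}{\alpha^2j^2}.
$$
Summing gives $\log K_n\le(w^2/\alpha)\log n+C$. Now take $y=x$ in (6). $\square$

## B. Technical Details on Section 4

### B.1 Proof of Theorem 1

The operators $\mathcal M_t$ are monotone and subadditive, so (4) gives
$$
|W_t-V_t|\le|r_t|+\sum_{n=1}^{T-t}\mathcal M_t\cdots\mathcal M_{t+n-1}|r_{t+n}|.
$$
Take $L^2_{\mu_t}$ norms, and use Lemma 2 together with $\mu_tQ_n=\mu_{t+n}$. $\square$

### B.2 Proof of Theorem 2

Let $L=\log n$. If $L\le6$, the residual $r_n=1$ suffices. Otherwise we fix $n$ and let $d\to\infty$. Throughout, $s=n-t$.

**Step 1: the control.** Each coordinate is assigned its own time scale. For $1\le i\le d$ put
$$
\lambda_i=n^{-i/(2d)},\qquad f_i(t,x)=\exp\big(\lambda_ix_i-\lambda_i^2(t+n)/2\big).
$$
Let $v$ and $e$ be the unit vectors proportional to $(\lambda_i^2f_i(t,x))_i$ and $(\lambda_if_i(t,x))_i$, respectively. With $w_0^2=w^2-(\sqrt a-1)^2$, define for $t<n$
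$$
\sigma_t(x)=I-w_0\operatorname{diag}(v)+(\sqrt a-1)\,ee^\top.\tag{7}
$$
Use $I$ instead wherever $w_0\max_iv_i>1-\underline\sigma$, and at dates $t\ge n$.

Then $\underline\sigma I\preceq\sigma_t\preceq\sqrt aI$. Since $v_i>0$, the cross term in $\|\sigma_t-I\|_F^2$ is nonpositive, so this norm is at most $w$. Let $X$ be the resulting driftless process, and let $B_t=Z_1+\dots+Z_t$.

**Step 2: moments.** The processes $Y_t^i=f_i(t,B_t)$ are independent martingales. Their moments of each order are bounded uniformly in $i$ and $d$. Direct computation gives
$$
\mathbb E(Y_t^i)^2=\mathbb E[Y_n^iY_t^i]=e^{-\lambda_i^2s},\qquad\mathbb E[Y_n^iY_t^iZ_{t+1}^i]=\lambda_ie^{-\lambda_i^2s}.\tag{8}
$$
Up to $O(1/d)$, the averages over $i$ of $\lambda_i^4e^{-\lambda_i^2s}$ and $\lambda_i^2e^{-\lambda_i^2s}$ equal, respectively,
$$
p_s^2=\frac1L\int_{1/n}^1ze^{-zs}\,dz,\qquad q_s^2=\frac1L\int_{1/n}^1e^{-zs}\,dz.
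$$
The number $Ls^2p_s^2=\int_{s/n}^sze^{-z}dz$ lies in $[0,1]$ and is at least $1-s/n-(1+s)e^{-s}$. Its square root therefore has the same lower bound. Also $Lsq_s^2\ge1-s/n-e^{-s}$. Dividing by $s$ and summing gives
$$
\sum_{s=1}^np_s\ge\frac{L-3}{\sqrt L},\qquad\sum_{s=1}^nq_s^2\ge1-\frac2L.\tag{9}
$$

**Step 3: expansion of the state.** Call a random array $\widetilde O(d^{-\alpha})$ if, for every $\iota>0$, all its entries are at most $d^{-\alpha+\iota}$ in absolute value with probability tending to one. By their moment bounds, $Y_t^i$, $Z_t^i$ and
$$
G_t=\frac1{q_s\sqrt d}\sum_i\lambda_iY_t^iZ_{t+1}^i
$$
are $\widetilde O(1)$.

We show by induction that $\Delta_t=X_t-B_t$ has entries $\widetilde O(d^{-1/2})$. If this holds at date $t$, then $f_i(t,X_t)=Y_t^i(1+\widetilde O(d^{-1/2}))$. Chebyshev's inequality, applied to the two normalizing sums, gives
$$
v_i=\frac{\lambda_i^2Y_t^i}{p_s\sqrt d}+\widetilde O(d^{-1}),\qquad e_i=\frac{\lambda_iY_t^i}{q_s\sqrt d}+\widetilde O(d^{-1}).
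$$
In particular, (7) is in force with probability tending to one. Given the past, $e\cdot Z_{t+1}-G_t$ is centered Gaussian with variance $\widetilde O(d^{-1})$. Hence
$$
\Delta_{t+1}^i-\Delta_t^i=\frac1{\sqrt d}\Big(-\frac{w_0}{p_s}\lambda_i^2Y_t^iZ_{t+1}^i+\frac{\sqrt a-1}{q_s}\lambda_iY_t^iG_t\Big)+\widetilde O(d^{-1}),\tag{10}
$$
which completes the induction.

**Step 4: a Gaussian limit.** Consider the statistic
$$
\xi(x)=d^{-1/2}\sum_i\big(f_i(n,x)-\mathbb EY_n^i\big).
$$
We have $f_i(n,X_n)=Y_n^i(1+\lambda_i\Delta_n^i)+\widetilde O(d^{-1})$. Insert (10), and use (8) and the law of large numbers:
$$
\xi(X_n)=\xi(B_n)-w_0\sum_{s=1}^np_s+(\sqrt a-1)\sum_{t<n}q_{n-t}G_t+o_{\mathbb P}(1).
$$
By Lyapunov's central limit theorem, $(\xi(B_n),G_0,\dots,G_{n-1})$ has a centered Gaussian limit. In that limit the $G_t$ are orthonormal. By (8), the first coordinate has variance $\Sigma_0\le1$ and covariance $q_{n-t}$ with $G_t$. Bessel's inequality gives $\sum_sq_s^2\le\Sigma_0$.

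Thus $\xi(B_n)\Rightarrow\mathcal N(0,\Sigma_0)$ and $\xi(X_n)\Rightarrow\mathcal N(-\theta,\Sigma_1)$, where
$$
\theta=w_0\sum_sp_s,\qquad\Sigma_1=\Sigma_0+(a-1)\sum_sq_s^2<2\Sigma_0.
$$
Let $\varrho$ be the density of the second limit with respect to the first. By (2) and (9),
$$
\log\|\varrho\|_2^2\ge\frac{\theta^2}{2\Sigma_0-\Sigma_1}\ge\frac{w_0^2(L-6)}{2-a+2/L}\ge\gamma_-L-C(a,w).
$$
Take $g=\min(\varrho\circ\xi,K)$, first with $K$ large and then with $d$ large. This bounded positive function satisfies
$$
\big(\mathbb Eg(X_n)\big)^2\ge c\,n^{\gamma_-}\|g\|^2_{L^2_{\mu_n}}.\tag{11}
$$

**Step 5: arbitrary sampling laws.** Take $N$ blocks $x^{(1)},\dots,x^{(N)}\in\mathbb R^d$. Besides $\bar u$, allow $N$ controls. Control $j$ applies the matrix of Step 1 to block $j$ and the identity to the others. Assumption 1 is preserved. Put
$$
\Omega=\Big\{x:\frac1N\sum_jg(x^{(j)})^2\le2\|g\|^2_{L^2_{\mu_n}}\Big\},\qquad g_j(x)=g(x^{(j)})\mathbf 1_\Omega(x).
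$$
Under the constant control $j$, the other blocks are independent with law $\mu_n$ at date $n$. Since $g$ is bounded, the probability of $\Omega$ tends to one as $N\to\infty$. For large $N$, the expectation of $g_j$ under control $j$ is therefore at least $\frac12\mathbb Eg(X_n)$, for every $j$.

On the other hand, $\frac1N\sum_jg_j^2\le2\|g\|^2_{L^2_{\mu_n}}$ everywhere. For any $\nu$, some $j$ thus has $\|g_j\|^2_{L^2_\nu}\le2\|g\|^2_{L^2_{\mu_n}}$. Choose $r_n=g_j$ and apply (5) and (11), decreasing $c$. $\square$

### B.3 Proof of Theorem 3(i)

By (4) and dynamic programming, $\mathcal E_0^{1/2}$ is at most the supremum of $\sum_t\mathbb E|r_t(X_t)|$ over control laws. Fix a control law. Write $Z_{t+1}=B_{t+1}-B_t$ for a Brownian motion $B$, and interpolate $X$ with the coefficients frozen on each $[t,t+1]$.

Let $R(s)$ be the $L^2$ norm of the density of $X_s$ with respect to $\mathcal N(0,sI)$, with $R(0)=1$. By Cauchy–Schwarz, it suffices to show $\sum_{t=1}^TR(t)^2\le CT$.

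For $t\le s<s'\le t+1$, applying (3) conditionally on the past at time $s$, over a step of length $s'-s$, gives $R(s')^2\le c_PR(s)^2$. Here $c_P\le(1-k^2)^{-1/2}e^{m^2/(1-k)}$. Thus $R$ is bounded on $[0,T]$, and
$$
\sum_{t=1}^TR(t)^2\le c_P\int_0^TR(s)^2\,ds.\tag{12}
$$

Let $h_\alpha$ be the orthonormal Hermite polynomials, and put $c_\alpha(s)=\mathbb Eh_\alpha(X_s/\sqrt s)$. Then $R^2=1+\sum_{\alpha\ne0}c_\alpha^2$. By Itô's formula, for almost every $s$,
$$
2sc_\alpha'=-|\alpha|c_\alpha+\mathbb E\Big[\operatorname{tr}\big((\sigma^2-I)D^2h_\alpha\big)+2\sqrt s\,b\cdot\nabla h_\alpha\Big],\tag{13}
$$
with the derivatives evaluated at $X_s/\sqrt s$. Summing over $0<|\alpha|\le N$, define
$$
S=\sum c_\alpha^2,\qquad H=\sum\frac{c_\alpha^2}{|\alpha|},\qquad v=\sum\frac{c_\alpha h_\alpha}{|\alpha|}.
$$
In Gaussian $L^2$ norms, $\|\nabla v\|^2=H$ and $\|D^2v\|^2=S-H$. Multiplying (13) by $c_\alpha/|\alpha|$ and summing gives
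$$
sH'\le-S+kR\sqrt{S-H}+2mR\sqrt{sH/T}.
$$
Set $\lambda=4m^2/((1-k^2)T)$. Two applications of $2xy\le x^2+y^2$ yield
$$
\big(2\sqrt s\,e^{-\lambda s}H\big)'\le\frac{e^{-\lambda s}}{\sqrt s}\Big(\frac{1+k^2}2R^2-S\Big).
$$
Integrate over $(0,T)$. The left side has nonnegative integral, because $0\le H\le R^2$ is bounded. Letting $N\to\infty$, so that $S\uparrow R^2-1$, we get
$$
\frac{1-k^2}2\int_0^T\frac{e^{-\lambda s}}{\sqrt s}R^2\,ds\le2\sqrt T.
$$
Hence $\int_0^TR^2\,ds\le4Te^{\lambda T}/(1-k^2)$, and (12) concludes the proof. $\square$

### B.4 Proof of Theorem 3(ii)

Let $\mathcal A$ consist of $0$ and the $d\times d$ matrices
$$
\frac k{\sqrt j}\operatorname{diag}(\pm1,\dots,\pm1,0,\dots,0)
$$
with $j$ nonzero entries, where $k^2/\delta^2\le j\le d$. The controls are $\sigma^2=I+A$ for $A\in\mathcal A$. For symmetric $H$ put
$$
G(H)=\max_{A\in\mathcal A}\operatorname{tr}\big((I+A)H\big),\qquad[H]=|\operatorname{tr}H|+k\|H\|_F.
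$$
Then $G$ is positively homogeneous and $|G(H)-G(H')|\le[H-H']$.

**Step 1: a random matrix.** Fix $M\ge(1+k)k^2/\delta^2$. Let $U_j=M+\xi_1+\dots+\xi_j$ with independent fair signs $\xi_i$, and let $\tau=\inf\{j:U_j\le k\sqrt j\}$. Then $\tau\ge M/(1+k)\ge k^2/\delta^2$.

Since $k\sqrt{j\wedge\tau}\le U_{j\wedge\tau}+k+1$, Minkowski's inequality and optional stopping give
$$
k\sqrt{\mathbb E(j\wedge\tau)}\le\sqrt{M^2+\mathbb E(j\wedge\tau)}+k+1.
$$
Because $k>1$, it follows that $\mathbb E\tau<\infty$. By Doob's inequality, $\sup_jU_{j\wedge\tau}^2$ is integrable. Define
$$
H=-\frac2M\operatorname{diag}\big(\xi_j\mathbf 1_{\{j\le\tau\}}\big)_{j\le d}.
$$
On $\{\tau\le d\}$ we have $G(H)\ge\frac2M(M-U_\tau+k\sqrt\tau)\ge2$. On $\{\tau>d\}$ we have $[H]\le\frac2M(|U_d-M|+k\sqrt\tau)$. By dominated convergence, we can fix $d$ such that
$$
\mathbb E\big[(1+[H])^2;\,G(H)\le1\big]<1.\tag{14}
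$$

**Step 2: realizing it as a Hessian.** Write $\mathbf 1_{\{j\le\tau\}}=\Pi_j(\xi_1,\dots,\xi_{j-1})$ with $\Pi_j$ multilinear, so that $0\le\Pi_j\le1$ on $[-1,1]^{j-1}$.

Given $\iota>0$, choose a smooth $1$-periodic $\psi$ with $|\psi''|\le1$, such that $\psi''$ takes each of the values $\pm1$ on measure at least $\frac12-\iota$ per period. Choose $\zeta\in C_c^\infty((0,1)^d)$ with values in $[0,1]$, equal to $1$ on measure at least $1-\iota$. For an integer $K$, put $y_j=\psi''(K^jx_j)$ and
$$
\phi(x)=-\frac2M\,\zeta(x)\sum_{j=1}^dK^{-2j}\,\Pi_j(y_1,\dots,y_{j-1})\,\psi(K^jx_j).
$$
Uniformly in $x$,
$$
D^2\phi=-\frac2M\,\zeta\operatorname{diag}(\Pi_jy_j)+O(1/K).
$$
The $y_j$ are independent under Lebesgue measure on the unit cube. Letting $K\to\infty$ and then $\iota\to0$, the Hessian stays bounded and converges in law to $H$. The integrand in (14) is upper semicontinuous in $H$. We can therefore fix $\phi\in C_c^\infty((0,1)^d)$ with
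$$
\int_E(1+[D^2\phi])^2\,dx<1,\qquad E=\{x\in[0,1]^d:G(D^2\phi(x))\le1\}.
$$

**Step 3: iteration across scales.** Partition the unit cube into half-open cubes of side $1/L$. On each cube whose closure meets $E$, let $\omega$ equal the supremum of $1+[D^2\phi]$ over that cube. Set $\omega=0$ on the other cubes. Since $E$ is compact, $q=\int\omega^2<1$ for a large integer $L$. Also $q>0$, since $E$ contains the boundary.

Extend $\omega$ and $\phi$ periodically, and define
$$
g_j(x)=\prod_{0\le i<j}\omega(L^ix),\qquad v_n(x)=\sum_{0\le j<n}g_j(x)L^{-2j}\phi(L^jx).
$$
Independence of base-$L$ digits gives $\int_{[0,1]^d}g_n^2=q^n$. The function $g_j$ is constant on grid cubes of side $L^{-j}$, and $\phi(L^j\cdot)$ vanishes near their faces. So $v_n$ is smooth, with
$$
D^2v_n(x)=\sum_{j<n}g_j(x)D^2\phi(L^jx),\qquad\|v_n\|_\infty+\|D^3v_n\|_\infty\le J^n
$$
for a constant $J>1$. We claim that
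$$
G(D^2v_n)\ge1-g_n.\tag{15}
$$
By induction on $j$, we have $1+[D^2v_j]\le g_j$ wherever $g_j>0$. This proves (15) where $g_n>0$. At any other point $x$, let $j<n$ be the last index with $g_j(x)>0$. Then $\omega(L^jx)=0$, so $G(D^2\phi(L^jx))>1$. Consequently
$$
G(D^2v_n(x))\ge g_j(x)-[D^2v_j(x)]\ge1.
$$

**Step 4: the residuals.** Take $n=\lfloor\log T/(8\log J)\rfloor$ and $\ell=T^{1/4}$, and put $v(x)=\ell^2v_n(x/\ell)$. Then $\|v\|_\infty\le T^{5/8}$ and $\|D^3v\|_\infty\le T^{-1/8}$.

At state $x$, use a control attaining the maximum in $G(D^2v(x))$. Taylor's formula and (15) give
$$
\mathbb E\big[v(X_{t+1})-v(X_t)\big]\ge\tfrac12\big(1-\mathbb Eg_n(X_t/\ell)\big)-CT^{-1/8}.
$$
Summing over $T/2\le t<T$ shows that, for large $T$,
$$
\sum_{T/2\le t<T}\mathbb Eg_n(X_t/\ell)\ge T/4.
$$
Take $r_t=g_n(\cdot/\ell)$ at these dates and $r_t=0$ otherwise. By (5), $\mathcal E_0\ge T^2/16$.

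For $t\ge T/2$ and large $T$, the law $\mathcal N(0,t\ell^{-2}I)$ reduced modulo $\mathbb Z^d$ has density at most $2$. Hence
$$
\varepsilon_t^2\le2q^n\le\frac2q\,T^{-2\eta},\qquad\eta=\frac{\log(1/q)}{16\log J}>0.
$$
Therefore $\mathcal E_0>T^{2+\eta}\max_t\varepsilon_t^2$ for all large $T$. $\square$
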